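# Sharp recovery rates and consistent PINNs on sparse space-time grids for parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the heat equation can be solved from $m$ point values of its force term, boundary data and initial data, under the space-time Besov assumptions of Mishra and Khan. We find the optimal exponent over all point sets and all algorithms, for all admissible parameters. We also find the exact order, except in one critical case where a logarithmic gap remains. The exponent is up to twice the best one possible on tensor grids. We then construct a least-squares loss, computable in $O(m)$ operations, that bounds the error from above and below up to this rate. Finally, when the network is sampled more finely than the data, loss minimizers over networks of size $O(m^{1+\eta})$ attain the same rate. This requires no compatibility of the data and no assumption on a Besov norm of the trained network.

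## 1. Introduction

Collocation methods, including physics-informed neural networks (PINNs), see the data of a differential equation at finitely many points. Their error analysis has to answer two questions: what accuracy a given number of samples allows, and which loss function delivers it. For an evolution equation, both answers depend on how the samples are arranged in space and time.

Let $\Omega=(0,1)^d$ with $d\ge2$, $J=(0,T)$, $\Omega_T=\Omega\times J$ and $\Sigma=\partial\Omega\times J$. We study
$$
\mathcal Hu:=u_t-\Delta u=f\ \text{ in }\Omega_T,\qquad u=g\ \text{ on }\Sigma,\qquad u(\cdot,0)=u_0\ \text{ in }\Omega, \tag{1.1}
$$
and measure errors in $V=L^2(J;H^1(\Omega))\cap H^1(J;H^{-1}(\Omega))$. We take $T=1$. Other values only rescale the time grids and change constants.

### 1.1. Literature survey

PINNs were introduced in [19], and [23] gives a general framework for their error analysis. Bonito, DeVore, Petrova and Siegel [3] connected them with optimal recovery and proposed consistent losses for the Poisson equation, building on sampling results such as [22]. Their approach has since been applied to obstacle problems [13] and curved domains [20].

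The closest work is that of Mishra and Khan [17], who treat (1.1) on tensor grids with $\tilde m$ positions and $\hat m$ times. Their first version states recovery rates, and a remainder in the loss estimate, of product form $\tilde m^{-a}\hat m^{-b}$. The product form is not correct (Section 4.5). A later version uses the sum $\tilde m^{-a}+\hat m^{-b}$ in its interpolation estimates and assumes that the spatial integrability index does not exceed the temporal one. With $m=\tilde m\hat m$ samples, such a sum is at best of order $m^{-ab/(a+b)}$.

Our point sets are sparse grids [21, 4]. Weighting the levels on a product of two domains follows Griebel and Harbrecht [9]. The thinning used on $\Sigma$ adapts the energy-based grids of [4, 5]. Sparse space-time Galerkin methods for parabolic problems appear in [10]. Here these ideas are applied to point samples, to mixed integrability indices, and to the negative and anisotropic trace norms that govern (1.1).

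### 1.2. Principal contributions

Formula (2.3) defines a spatial and a temporal exponent $a,b$ for $f$, corresponding exponents $\bar a,\bar b$ for $g$, and an exponent $a_0$ for $u_0$.

1. **Optimal recovery (Theorem 4.4).** The optimal exponent is
$$\mu=\min\{a,b,\bar a,\bar b,a_0\}.$$
Unless $a=b=\mu$, the optimal error has exact order $m^{-\mu}$, with a sharp additional factor $\sqrt{\log m}$ at one planar endpoint. On tensor grids no method has an exponent larger than
$$\min\Big\{\frac{ab}{a+b},\ \frac{\bar a\bar b}{\bar a+\bar b},\ a_0\Big\}.$$

2. **A two-sided loss estimate (Theorem 5.3).** The main estimate of [17] is an upper bound for the error, with a tensor-grid remainder. Ours is two-sided and has the remainder of Theorem 4.4. The squared loss is a quadratic form in the sampled residuals and has linear cost.

3. **Convergence of minimizers (Theorem 5.4).** The remainder in [17] is multiplied by a Besov-type norm of the trial function. In general this norm cannot stay bounded along a convergent sequence of networks. We prove an error bound for minimizers that does not contain it.

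For $a=b=\mu$ we do not determine the power of the logarithm, although we show that a logarithm can be necessary.

### 1.3. Outline of the paper

Section 2 fixes the setting and Section 3 proves the interpolation estimates. Section 4 treats optimal recovery. Section 5 constructs and analyses the loss, and Section 6 concludes. The network construction is in the appendix.

## 2. Function spaces and numerical framework

### 2.1. Function spaces

Put
$$X=L^2(J;H^{-1}(\Omega)),\qquad Y=H^{1/2,1/4}(\Sigma)=L^2(J;H^{1/2}(\partial\Omega))\cap H^{1/4}(J;L^2(\partial\Omega)).$$
The map $v\mapsto(\mathcal Hv,v|_\Sigma,v(\cdot,0))$ is an isomorphism of $V$ onto $X\times Y\times L^2(\Omega)$; see [15, Chapter 4, §15.5] and [6, §2]. Thus
$$
\|v\|_V\asymp\|\mathcal Hv\|_X+\|v|_\Sigma\|_Y+\|v(\cdot,0)\|_{L^2(\Omega)}. \tag{2.1}
$$

Besov spaces $B^\sigma_{pq}((0,1)^{d_0};E)$, $1\le p,q\le\infty$, are defined by moduli of smoothness. Here either $E=\mathbb R$, or $d_0=1$ and $E$ is a Banach space. For an integer $r>\sigma>0$ they equal $(L^p,W^{r,p})_{\sigma/r,q}$, by the equivalence of the modulus with the $K$-functional [12]. On an interval, the proof of that equivalence by Steklov means is valid for every $E$. The $J$-method of interpolation therefore gives
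$$
\|w\|_{B^\sigma_{pq}}\asymp\inf_{w=\sum_{k\ge0}w_k}\big\|\big(2^{k\sigma}N_k(w_k)\big)_k\big\|_{\ell^q},\qquad N_k(w):=\|w\|_{L^p}+2^{-kr}|w|_{W^{r,p}}. \tag{2.2}
$$

### 2.2. Model classes and collocation

As in [17], let
$$
\mathcal B=B^\theta_{p'q'}(J;B^s_{pq}(\Omega)),\qquad \bar{\mathcal B}=B^{\bar\theta}_{\bar p'\bar q'}(J;B^{\bar s}_{\bar p\bar q}(\Omega)),\qquad \mathcal B_0=B^{\check s}_{\check p\check q}(\Omega).
$$
Primes mark temporal indices and do not denote conjugates. All integrability and fine indices are arbitrary in $[1,\infty]$, and
$$s>d/p,\quad \theta>1/p',\quad \bar s>d/\bar p,\quad \bar\theta>1/\bar p',\quad \check s>d/\check p.$$

Let $\mathcal F$ and $\mathcal M$ be the unit balls of $\mathcal B$ and $\mathcal B_0$. Let $\mathcal G$ be the set of traces on $\Sigma$ of the unit ball of $\bar{\mathcal B}$, with quotient norm $\|\cdot\|_{\rm Tr}$. The class $\mathcal U$ consists of the solutions of (1.1) with $(f,g,u_0)\in\mathcal F\times\mathcal G\times\mathcal M$.

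With $1/\delta=1/2+1/d$, define
$$
\begin{aligned}
a&=\frac sd-\Big(\frac1p-\frac1\delta\Big)_+, & b&=\theta-\Big(\frac1{p'}-\frac12\Big)_+,\\
\bar a&=\frac{\bar s-1/\bar p-1/2}{d-1}-\Big(\frac1{\bar p}-\frac12\Big)_+, & \bar b&=\bar\theta-\frac14-\Big(\frac1{\bar p'}-\frac12\Big)_+,\\
a_0&=\frac{\check s}d-\Big(\frac1{\check p}-\frac12\Big)_+, & \mu&=\min\{a,b,\bar a,\bar b,a_0\}.
\end{aligned} \tag{2.3}
$$
The numbers $a,b,a_0$ are positive. We assume $\bar a,\bar b>0$, which is automatic for $\bar p,\bar p'\le2$. The lower bound in Theorem 4.3 does not use this assumption, and shows that no method converges without it. We also put
$$\lambda(m)=\sqrt{\log(m+1)}\ \text{ if }(d,p)=(2,1),\qquad\lambda(m)=1\ \text{ otherwise}.$$

A method samples $f,g,u_0$ on sets $\mathcal X\subset\overline{\Omega_T}$, $\mathcal Y\subset\overline\Sigma$, $\mathcal Z\subset\overline\Omega$ and applies an arbitrary map $\mathcal A$ to the values. The optimal recovery error is
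$$
R^*_m(\mathcal U)_V=\inf_{|\mathcal X|+|\mathcal Y|+|\mathcal Z|\le m}\ \inf_{\mathcal A}\ \sup_{u\in\mathcal U}\big\|u-\mathcal A(f|_{\mathcal X},g|_{\mathcal Y},u_0|_{\mathcal Z})\big\|_V .
$$
Throughout, $m$ is sufficiently large, and $r\ge2$ is a fixed integer larger than all five smoothness indices. Unless stated otherwise, implied constants depend only on $d$, $r$ and the Besov parameters.

## 3. Dyadic decomposition and polynomial interpolation

Partition $[0,1]^{d_0}$ into cubes of side $2^{-j}$, called cubes of level $j$. Let $I_j$ be continuous piecewise Lagrange interpolation of degree $r-1$ in each variable, at equispaced nodes. The node sets are nested. Put $I_{-1}=0$ and $D_j=I_j-I_{j-1}$. Superscripts $x,t$ indicate the variable, and $S_j$, $T_l$ denote the ranges of $I_j^x$, $I^t_l$.

By scaling, a piecewise polynomial $\phi$ of this degree and level $j$ satisfies
$$
\|\phi\|_{L^\tau}\lesssim2^{jd_0(1/p-1/\tau)_+}\|\phi\|_{L^p}, \tag{3.1}
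$$
uniformly in $1\le p,\tau\le\infty$. This also holds for $E$-valued $\phi$, by applying norming functionals on each cell.

**Lemma 3.1.** Let $d_0/p<\sigma<r$. Every $w\in B^\sigma_{pq}((0,1)^{d_0};E)$ is continuous, and
$$\big\|(2^{j\sigma}\|D_jw\|_{L^p})_{j\ge0}\big\|_{\ell^q}\lesssim\|w\|_{B^\sigma_{pq}}.$$

*Proof.* Write $w=\sum w_k$ as in (2.2). The scaled Sobolev inequality on the cubes $Q$ of level $k$ gives
$$\big\|(\|w_k\|_{C(Q)})_Q\big\|_{\ell^p}\lesssim2^{kd_0/p}N_k(w_k).$$
So the series converges uniformly, and $\|w_k-I_jw_k\|_{L^p}\lesssim2^{(k-j)d_0/p}N_k(w_k)$ for $k>j$. For $k\le j$, the Bramble–Hilbert lemma (Taylor's formula if $d_0=1$) gives the bound $2^{-(j-k)r}N_k(w_k)$. With $\epsilon=\min\{r-\sigma,\sigma-d_0/p\}$ we obtain
$$2^{j\sigma}\|w-I_jw\|_{L^p}\lesssim\sum_k2^{-\epsilon|j-k|}\,2^{k\sigma}N_k(w_k).$$
Young's inequality and the triangle inequality complete the proof. ∎

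For a continuous function on $\overline{\Omega_T}$ put $w_{j,l}=D_j^xD_l^tw\in S_j\otimes T_l$. This detail depends only on the values of $w$ at the nodes of $S_j\otimes T_l$. If $g=w|_\Sigma$, then $g_{j,l}:=w_{j,l}|_\Sigma$ depends only on the values of $g$ at the lateral boundary nodes.

**Theorem 3.2.** Let $f\in\mathcal B$ and $\|g\|_{\rm Tr}<\infty$. Then $f=\sum f_{j,l}$ and $g=\sum g_{j,l}$, uniformly and in $X$ and $Y$ respectively. Moreover,
$$
\|f_{j,l}\|_X\le c_l\,\lambda(2^j)\,2^{-adj-bl},\qquad\|(c_l)\|_{\ell^{q'}}\lesssim\|f\|_{\mathcal B}, \tag{3.2}
$$
$$
\|g_{j,l}\|_Y\lesssim2^{-\bar a(d-1)j-\bar bl}\big(2^{-j/2}+2^{-l/4}\big)\|g\|_{\rm Tr}. \tag{3.3}
$$

*Proof.* Apply Lemma 3.1 in space for each $t$, and then in time with $E=B^s_{pq}(\Omega)$. This gives
$$
\|f_{j,l}\|_{L^{p'}(J;L^p)}\lesssim2^{-js}\|D^t_lf\|_{L^{p'}(J;B^s_{pq})}\le c_l2^{-js-l\theta}. \tag{3.4}
$$
By (3.1), the series converges absolutely in the uniform norm. Its rectangular partial sums are tensor interpolants of $f$, so its sum is $f$. The same applies to any extension $w\in\bar{\mathcal B}$ of $g$.

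**Interior estimate.** We claim that, for $\phi\in S_j$,
$$\|\phi\|_{H^{-1}}\lesssim\lambda(2^j)2^{jd(1/p-1/\delta)_+}\|\phi\|_{L^p}.$$
For $d\ge3$ this follows from $L^\delta\hookrightarrow H^{-1}$ and (3.1). For $d=2$ and $p>1$ it is the embedding $L^p\hookrightarrow H^{-1}$. For $d=2$ and $p=1$, use Trudinger's inequality in the form $\|z\|_{L^\tau}\lesssim\sqrt\tau\|z\|_{H_0^1}$, $\tau\ge2$. Duality and (3.1) give
$$\|\phi\|_{H^{-1}}\lesssim\sqrt\tau\,\|\phi\|_{L^{\tau/(\tau-1)}}\lesssim\sqrt\tau\,2^{2j/\tau}\|\phi\|_{L^1},$$
and we take $\tau=j+2$. The claim, (3.4), and (3.1) in time yield (3.2).

**Boundary estimate.** Scaling gives $\|\phi\|_{L^{\bar p}(\partial\Omega)}\lesssim2^{j/\bar p}\|\phi\|_{L^{\bar p}(\Omega)}$ on $S_j$. Combine this with (3.4) for $w$, and with (3.1) on each face and in time:
$$\|g_{j,l}\|_{L^2(\Sigma)}\lesssim2^{-\bar a(d-1)j-j/2}\,2^{-\bar bl-l/4}\|w\|_{\bar{\mathcal B}}.$$
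The function $g_{j,l}$ is a continuous piecewise polynomial. Inverse estimates in $H^1(\partial\Omega)$ and $H^1(J)$, interpolated with $L^2$, give $\|g_{j,l}\|_Y\lesssim(2^{j/2}+2^{l/4})\|g_{j,l}\|_{L^2(\Sigma)}$. This proves (3.3). Both (3.2) and (3.3) are summable over $(j,l)$. ∎

## 4. Optimal recovery

If admissible data vanish at all sites, then the corresponding solutions $u$ and $-u$ cannot be distinguished. Every method using these sites then has worst-case error at least $\|u\|_V$. The next lemma supplies such data by the usual bump construction.

**Lemma 4.1.** Let at most $N$ points be given, in $[0,1]^{d_0}$ for (i), in $\overline\Omega$ for (ii), and in $\partial\Omega$ for (iii). In each case there is a smooth $\phi$ that vanishes at these points and satisfies:

1. $\|\phi\|_{B^\sigma_{pq}}\le1$ and $\|\phi\|_{H^\gamma}\gtrsim N^{-(\sigma-\gamma)/d_0+(1/p-1/2)_+}$ for $\gamma\in\{0,1/4\}$, in case (i);
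2. $\|\phi\|_{B^s_{pq}(\Omega)}\le1$ and $\|\phi\|_{H^{-1}(\Omega)}\gtrsim\lambda(N)N^{-a}$, in case (ii);
3. $\|\phi\|_{B^{\bar s}_{\bar p\bar q}(\Omega)}\le1$ and $\|\phi\|_{H^{1/2}(\partial\Omega)}\gtrsim N^{-\bar a}$, in case (iii).

*Proof.* Fix $0\le\varphi\in C_c^\infty(0,1)$ with $\varphi(1/2)=1$, and let $\varphi_Q$ be its tensor power rescaled to a cube $Q$. Choose a dyadic $h\le1/8$ with $h^{-d_0}\asymp N$ such that $[1/4,3/4]^{d_0}$ contains at least $2N$ dyadic cubes of side $h$. At least half of them have no given point in their interior. Call these cubes free.

Let $\Phi$ be a sum of $K$ bumps on nonoverlapping cubes of side $h$. Using (2.2) with one term, and restricting the Slobodeckij integral to the sets $Q\times Q$, we get
$$
\|\Phi\|_{B^\sigma_{pq}}\lesssim h^{-\sigma}(Kh^{d_0})^{1/p},\qquad\|\Phi\|_{H^\gamma}\gtrsim h^{-\gamma}(Kh^{d_0})^{1/2}\quad(0\le\gamma<1). \tag{4.1}
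$$
In each case $\phi$ is such a sum divided by its Besov norm.

**Case (i).** Use one free cube if $p\le2$ and all free cubes otherwise.

**Case (ii).** If $p>\delta$, use all free cubes. Testing with a fixed cutoff equal to $1$ on $[1/4,3/4]^d$ gives $\|\phi\|_{H^{-1}}\gtrsim h^s$.

If $p\le\delta$, use one free cube $Q$. Testing with $\varphi_Q$ gives the lower bound $h^{s-d/p+d/2+1}=h^{da}$. If $(d,p)=(2,1)$, test instead with
$$z(x)=\min\Big\{1,\ \frac{\log_+(1/(4|x-x_Q|))}{\log(1/(4h))}\Big\},$$
where $x_Q$ is the centre of $Q$. Then $z\in H_0^1(\Omega)$, $z=1$ on $Q$, and $\|\nabla z\|_{L^2}^2=2\pi/\log(1/(4h))$. Hence $\|\phi\|_{H^{-1}}\gtrsim h^s\sqrt{\log(1/h)}$.

**Case (iii).** Take $K$ free cubes $Q'$ in the face $x_d=0$, so that $h^{1-d}\asymp N$, and put bumps on $Q'\times[-h/2,h/2]$. Apply the first part of (4.1) in dimension $d$ and the second in dimension $d-1$:
$$\|\phi\|_{H^{1/2}(\partial\Omega)}\gtrsim h^{\bar s-1/\bar p-1/2}(Kh^{d-1})^{1/2-1/\bar p}.$$
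Use one free cube if $\bar p\le2$ and all free cubes otherwise. ∎

### 4.1. Optimal recovery of $f$

Put $(\alpha,\beta)=(1,\frac{a+b}{2a})$ if $a\le b$, and $(\alpha,\beta)=(\frac{a+b}{2b},1)$ if $a>b$. Define
$$\Lambda_n=\{(j,l)\in\mathbb N_0^2:\alpha dj+\beta l\le n\},\qquad A_mf=\sum_{(j,l)\in\Lambda_n}f_{j,l},$$
where $n$ is the largest integer with $\sum_{\Lambda_n}\dim(S_j\otimes T_l)\le m/3$. Thus $A_m$ uses at most $m/3$ samples.

**Theorem 4.2.**

(i) For $f\in\mathcal B$,
$$\|f-A_mf\|_X\lesssim\|f\|_{\mathcal B}\begin{cases}\lambda(m)m^{-a}+m^{-b},&a\ne b,\\ \lambda(m)m^{-a}(\log m)^{a+1-1/q'},&a=b.\end{cases}$$

(ii) If $\mathcal X$ involves at most $\tilde m$ positions and $\hat m$ times, then some $f\in\mathcal F$ vanishes on $\mathcal X$ and has $\|f\|_X\gtrsim\lambda(\tilde m)\tilde m^{-a}+\hat m^{-b}$.

(iii) If $a=b$, $p\ge\delta$, $p'\ge2$ and $|\mathcal X|\le m$, then some $f\in\mathcal F$ vanishes on $\mathcal X$ and has $\|f\|_X\gtrsim m^{-a}(\log m)^{1-1/q'}$.

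*Proof.* **Upper bounds.** Assume $\|f\|_{\mathcal B}=1$.

If $a<b$, then $1<\beta<b/a$. Hence
$$\sum_{\Lambda_n}2^{dj+l}\asymp\sum_{dj\le n}2^{dj+(n-dj)/\beta}\asymp2^n,$$
so $m\asymp2^n$. By (3.2), the error is at most a constant times
$$\sum_{dj\le n}\lambda(2^j)2^{-adj-b(n-dj)/\beta}+\sum_{dj>n}\lambda(2^j)2^{-adj}\lesssim\lambda(2^n)2^{-an}.$$

If $a>b$, then $1<\alpha<a/b$, and again $m\asymp2^n$. Choose $a'\in(\alpha b,a)$, so that $\lambda(2^j)2^{-adj}\lesssim2^{-a'dj}$. The error is at most a constant times
$$\sum_{l\le n}2^{-bl-a'(n-l)/\alpha}+\sum_{l>n}2^{-bl}\lesssim2^{-bn}.$$

If $a=b$, then $\alpha=\beta=1$ and $m\asymp n2^n$. Summing first over $j$ bounds the error by a constant times
$$\lambda(2^n)2^{-an}\sum_{l\le n}c_l+\sum_{l>n}c_l2^{-al}\lesssim\lambda(2^n)2^{-an}n^{1-1/q'}.$$
This proves (i).

**Lower bounds.** The norms of $\mathcal B$ and $X$ factor on products $\phi(x)\psi(t)$. Take $\phi$ from Lemma 4.1(ii) and a fixed smooth $\psi\neq0$. This gives the term $\lambda(\tilde m)\tilde m^{-a}$. Next take $\psi$ from Lemma 4.1(i), with $d_0=1$ and $\gamma=0$, and a fixed smooth $\phi\ne0$. This gives $\hat m^{-b}$. The larger of the two proves (ii).

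For (iii) we use Bakhvalov's construction for cubature; see [8]. Here $a=s/d=\theta$. Let $n$ be minimal with $2^{n-d-1}\ge2m$. There are $\asymp n$ pairs $j,l\ge2$ with $dj+l=n$. For each pair, $[1/4,3/4]^{d+1}$ splits into $2^{n-d-1}$ boxes $Q\times I$ of levels $(j,l)$, and at least half of them have no site in their interior. Put
$$F_l=2^{-an}\sum\varphi_Q(x)\varphi_I(t),$$
where the sum runs over those boxes.

With $E=B^s_{pq}(\Omega)$, (4.1) gives $N_l(F_l)\lesssim2^{-an+js}=2^{-l\theta}$. By (2.2), $F=\sum_lF_l$ satisfies $\|F\|_{\mathcal B}\lesssim n^{1/q'}$. Testing with a fixed cutoff gives $\|F\|_X\gtrsim\int F\gtrsim n2^{-an}$. Normalizing $F$ proves (iii). ∎

### 4.2. Optimal recovery of $g$

The factor $2^{-j/2}+2^{-l/4}$ in (3.3) lets us drop details that are fine in both variables. As a result, no logarithm appears even when $\bar a=\bar b$. Put $\bar\mu=\min\{\bar a,\bar b\}$ and $\kappa=1/(4d-4)$, and write $i=(d-1)j$. Define
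$$\bar\Lambda_n=\Big\{(j,l)\in\mathbb N_0^2: i+l+\frac{\kappa}{2\bar\mu}\min\{i,l\}\le n\Big\},\qquad\bar A_mg=\sum_{(j,l)\in\bar\Lambda_n}g_{j,l},$$
where $n$ is the largest integer with $\sum_{\bar\Lambda_n}\dim\big((S_j\otimes T_l)|_\Sigma\big)\le m/3$.

**Theorem 4.3.** We have $\|g-\bar A_mg\|_Y\lesssim m^{-\bar\mu}\|g\|_{\rm Tr}$. If $\mathcal Y$ involves at most $\bar m$ positions and $\hat m$ times, then some $g\in\mathcal G$ vanishes on $\mathcal Y$ and has $\|g\|_Y\gtrsim\bar m^{-\bar a}+\hat m^{-\bar b}$.

*Proof.* Group the indices by $\nu=\min\{i,l\}$. Within a group, each value of $i+l$ occurs at most twice. Hence
$$2^n\le\sum_{\bar\Lambda_n}2^{i+l}\lesssim\sum_{\nu\ge0}2^{n-\kappa\nu/(2\bar\mu)}\lesssim2^n,$$
and $m\asymp2^n$. By (3.3), $\|g_{j,l}\|_Y\lesssim2^{-\bar\mu(i+l)-\kappa\nu}\|g\|_{\rm Tr}$. Therefore
$$\|g-\bar A_mg\|_Y\lesssim\sum_{\nu\ge0}2^{-\bar\mu n+\kappa\nu/2-\kappa\nu}\|g\|_{\rm Tr}\lesssim2^{-\bar\mu n}\|g\|_{\rm Tr}.$$

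For the lower bound, use traces of products $\phi(x)\psi(t)$. Lemma 4.1(iii) with a fixed $\psi$ gives $\bar m^{-\bar a}$ in $L^2(J;H^{1/2}(\partial\Omega))$. Lemma 4.1(i) with $d_0=1$, $\gamma=1/4$ and a fixed $\phi$ of nonzero trace gives $\hat m^{-\bar b}$ in $H^{1/4}(J;L^2(\partial\Omega))$. ∎

### 4.3. Optimal recovery of $u_0$

This case is classical; see [3, Theorem 3.1]. Let $A^0_m=I_j^x$, with $j$ maximal such that $\dim S_j\le m/3$. Summing the details with Lemma 3.1 and (3.1) gives
$$
\|u_0-A_m^0u_0\|_{L^2(\Omega)}\lesssim m^{-a_0}\|u_0\|_{\mathcal B_0}. \tag{4.2}
$$
Lemma 4.1(i) gives the matching lower bound.

### 4.4. Optimal recovery of $u$

Set
$$
\rho_m=m^{-\mu}+\lambda(m)m^{-a},\qquad
\rho_m^+=\begin{cases}\rho_m,&a\ne b,\\ m^{-\mu}+\lambda(m)m^{-a}(\log m)^{a+1-1/q'},&a=b.\end{cases}
$$

**Theorem 4.4.** For all parameters of Section 2.2,
$$\rho_m\lesssim R_m^*(\mathcal U)_V\lesssim\rho_m^+,$$
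and the upper bound is attained by a linear method. In particular, unless $a=b=\mu$,
$$
R_m^*(\mathcal U)_V\asymp\begin{cases}m^{-\mu}\sqrt{\log m},&d=2,\ p=1,\ a=\mu,\\ m^{-\mu},&\text{otherwise}.\end{cases}
$$
If $a=b=\mu$, $p\ge\delta$ and $p'\ge2$, then also $R_m^*(\mathcal U)_V\gtrsim m^{-\mu}(\log m)^{1-1/q'}$.

*Proof.* Let $u_m$ solve (1.1) with data $(A_mf,\bar A_mg,A_m^0u_0)$. It depends linearly on at most $m$ samples. By (2.1), Theorems 4.2 and 4.3, and (4.2),
$$
\|u-u_m\|_V\lesssim\rho_m^+. \tag{4.3}
$$
Conversely, $m$ sites involve at most $m$ positions and $m$ times. Choose one of $f,g,u_0$ from the lower bounds above, and set the other two to zero. By (2.1), the best such choice gives $u\in\mathcal U$ with zero samples and $\|u\|_V\gtrsim\rho_m$. Theorem 4.2(iii) gives the last assertion in the same way. Finally, $\rho_m^+\asymp\rho_m$ unless $a=b=\mu$. ∎

### 4.5. Concluding remarks on recovery rates

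**Corollary 4.5.** If $\mathcal X$ and $\mathcal Y$ are each a product of a set of positions and a set of times, then every method using at most $m$ samples has worst-case error at least a constant times
$$m^{-ab/(a+b)}+m^{-\bar a\bar b/(\bar a+\bar b)}+m^{-a_0}.$$

*Proof.* If $\tilde m\hat m\le m$, then $\max\{\tilde m^{-a},\hat m^{-b}\}\ge m^{-ab/(a+b)}$, and likewise on the boundary. Apply the lower bounds of Sections 4.1–4.3 and (2.1). ∎

For example, let $d=2$, let all integrability indices equal $2$, and take $s=\bar s=\check s=2$ and $\theta=\bar\theta=5/4$. The optimal error is then of order $m^{-1}$, while tensor grids give at best $m^{-1/2}$.

Theorem 4.2(ii) also shows why the product remainder in the first version of [17] fails. Fix the $\hat m$ time levels, take a nonzero $f\in\mathcal F$ that vanishes on them, and let $g=0$ and $u_0=0$. The trial function $v=0$ has zero loss and a fixed positive error. Yet the product remainder tends to zero when only the spatial grids are refined.

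The lower bounds in Theorem 4.4 also hold for deterministic adaptive sampling. One applies the construction to the sites that the method selects for zero data.

## 5. Discretization of norms

Fix a budget $M$. Let $\Lambda$ and $\bar\Lambda$ be the index sets of $A_M$ and $\bar A_M$, and put
$$W_M=\sum_{(j,l)\in\Lambda}S_j\otimes T_l,\qquad \bar W_M=\sum_{(j,l)\in\bar\Lambda}(S_j\otimes T_l)|_\Sigma.$$
These spaces increase with $M$.

In time we use Alpert's orthonormal multiwavelets $\bigcup_{l\ge0}\Psi_l$ of order $r$ [1]. The set $\Psi_0\cup\dots\cup\Psi_l$ spans the discontinuous piecewise polynomials of degree less than $r$ and level $l$, and $|\Psi_l|\le r2^l$. Write $w_\psi=\int_Jw(\cdot,t)\psi(t)\,dt$.

Each $\psi\in\Psi_l$ is orthogonal to $T_{l'}$ for $l'<l$, and $\Lambda$ is downward closed. Hence, for $w\in W_M$ and $\psi\in\Psi_l$,
$$
w_\psi\in S_{j(l)},\qquad j(l):=\max\{j:(j,l)\in\Lambda\}. \tag{5.1}
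$$
If no such $j$ exists, then $w_\psi=0$, and we omit that level from the sums below. Define $\bar j(l)$ from $\bar\Lambda$ in the same way.

### 5.1. A discrete $L^2(J;H^{-1}(\Omega))$ norm

Let $\zeta_{i,z}$ be the multilinear hat function at an interior vertex $z$ of level $i$. Define
$$
|\phi|_{-1,j}^2=4^{-j}\|\phi\|_{L^2(\Omega)}^2+\sum_{i=1}^j2^{i(d-2)}\sum_z\langle\phi,\zeta_{i,z}\rangle^2,\qquad\|w\|_{X,*}^2=\sum_l\sum_{\psi\in\Psi_l}|w_\psi|^2_{-1,j(l)}.
$$

**Lemma 5.1.** On $W_M$ we have $\|w\|_{X,*}\asymp\|w\|_X$, uniformly in $M$.

*Proof.* Stability of the multilevel splitting of $H_0^1(\Omega)$ [18, 11] states, in dual form, that
$$\|\phi\|_{H^{-1}}^2\asymp\sum_{i\ge1}2^{i(d-2)}\sum_z\langle\phi,\zeta_{i,z}\rangle^2.$$
By Cauchy–Schwarz, the terms with $i>j$ contribute $O(4^{-j}\|\phi\|_{L^2}^2)$.

Now let $\phi\in S_j$. Let $B$ be the function that equals, on each cube of level $j$, the rescaled bubble $\prod_\nu x_\nu(1-x_\nu)$. Scaling gives $\int B\phi^2\gtrsim\|\phi\|_{L^2}^2$ and $\|B\phi\|_{H_0^1}\lesssim2^j\|\phi\|_{L^2}$. Hence $2^{-j}\|\phi\|_{L^2}\lesssim\|\phi\|_{H^{-1}}$.

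It follows that $|\phi|_{-1,j}\asymp\|\phi\|_{H^{-1}}$ on $S_j$. Parseval's identity in time and (5.1) complete the proof. ∎

### 5.2. A discrete $H^{1/2,1/4}(\Sigma)$ norm

For a boundary vertex $z$ of level $i$, let $\Gamma_{i,z}=\{x\in\partial\Omega:|x-z|_\infty<2^{-i}\}$. Up to a null set, this is the union of the boundary cells of level $i$ that contain $z$. Define
$$
|\phi|_{1/2,j}^2=\sum_{i=0}^j2^i\sum_z\min_{c\in\mathbb R}\|\phi-c\|^2_{L^2(\Gamma_{i,z})},
$$
$$
\|w\|_{Y,*}^2=\sum_l\sum_{\psi\in\Psi_l}\Big(|w_\psi|^2_{1/2,\bar j(l)}+2^{l/2}\|w_\psi\|^2_{L^2(\partial\Omega)}\Big).
$$

**Lemma 5.2.** On $\bar W_M$ we have $\|w\|_{Y,*}\asymp\|w\|_Y$, uniformly in $M$.

*Proof.* For any patch $\Gamma$,
$$\min_c\|\phi-c\|_{L^2(\Gamma)}^2=\frac1{2|\Gamma|}\iint_{\Gamma\times\Gamma}|\phi(x)-\phi(y)|^2\,dx\,dy.$$
So $|\phi|^2_{1/2,\infty}$ is equivalent to the integral of $|\phi(x)-\phi(y)|^2$ against the kernel
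$$\sum_{i\ge0}2^{id}\,\#\{z:x,y\in\Gamma_{i,z}\}.$$
The count is at most $2^d$, and it vanishes if $|x-y|_\infty\ge2^{1-i}$. It is positive if $|x-y|_\infty<2^{-i-1}$, as one sees by taking a vertex nearest to $x$. The kernel is therefore $\lesssim|x-y|^{-d}$ everywhere, and $\gtrsim|x-y|^{-d}$ for $|x-y|_\infty<1/2$. Hence
$$\|\phi\|^2_{L^2(\partial\Omega)}+|\phi|^2_{1/2,\infty}\asymp\|\phi\|^2_{H^{1/2}(\partial\Omega)}.$$

Let $\phi\in S_j|_{\partial\Omega}$. Up to scaling and rigid motions the patches have finitely many shapes. By Poincaré's inequality, the terms with $i>j$ contribute $O(2^{-j}\|\nabla_{\partial\Omega}\phi\|_{L^2}^2)$. The inverse inequality, applied to $\phi-c$ on each cell, bounds this by a multiple of the term $i=j$. Thus $|\phi|_{1/2,j}\asymp|\phi|_{1/2,\infty}$. Parseval's identity now handles the $L^2(J;H^{1/2}(\partial\Omega))$ norm.

Since $1/4<1/2$, the characterization of Sobolev spaces by dyadic piecewise polynomials [7, 18] gives
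$$\|\chi\|^2_{H^{1/4}(J)}\asymp\sum_l2^{l/2}\sum_{\psi\in\Psi_l}\langle\chi,\psi\rangle^2.$$
Integrating this over $\partial\Omega$ handles the $H^{1/4}(J;L^2(\partial\Omega))$ norm. ∎

### 5.3. Error control by the discrete loss

For $M\ge m$, define
$$
\mathcal L_{m,M}(v)^2=\|A_mf-A_M\mathcal Hv\|_{X,*}^2+\|\bar A_mg-\bar A_M(v|_\Sigma)\|_{Y,*}^2+\|A_m^0u_0-A_M^0v(\cdot,0)\|^2_{L^2(\Omega)}.
$$
This loss uses at most $m$ samples of the data, for every $M$. For $M=m$, its square is a nonnegative quadratic form in the residuals at the data sites. Put
$$\|v\|_{\mathcal U}=\|\mathcal Hv\|_{\mathcal B}+\|v|_\Sigma\|_{\rm Tr}+\|v(\cdot,0)\|_{\mathcal B_0}.$$

**Theorem 5.3.** Let $u\in\mathcal U$, $M\ge m$, and $v\in V$ with $\|v\|_{\mathcal U}<\infty$.

(i) With $\mathcal E=\rho_m^++\rho_M^+\|v\|_{\mathcal U}$,
$$\|u-v\|_V\lesssim\mathcal L_{m,M}(v)+\mathcal E,\qquad\mathcal L_{m,M}(v)\lesssim\|u-v\|_V+\mathcal E.$$
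In particular, for $M=m$ the remainder is $(1+\|v\|_{\mathcal U})\rho_m^+$.

(ii) The loss can be computed from the sampled values in $O(M)$ operations.

(iii) Let $\mathcal L$ be any loss that vanishes whenever the residuals vanish at some fixed $m$ sites. If $\|u-v\|_V\le\mathcal L(v)+(1+\|v\|_{\mathcal U})R$ for all such $u$ and $v$, then $R\gtrsim\rho_m$.

*Proof.* (i) By Lemmas 5.1 and 5.2, the discrete norms in the loss may be replaced by those of $X$ and $Y$. By Theorem 4.2,
$$\Big|\,\|A_mf-A_M\mathcal Hv\|_X-\|f-\mathcal Hv\|_X\Big|\le\|f-A_mf\|_X+\|\mathcal Hv-A_M\mathcal Hv\|_X\lesssim\mathcal E.$$
Theorem 4.3 and (4.2) give the same bound for the other two terms. Now apply (2.1) to $u-v$.

(ii) The nodal values of a detail of level $(j,l)$, and its fast multiwavelet transform in time, cost $O(2^{dj+l})$ operations. For each $\psi\in\Psi_l$, first add the contributions with equal $j$. Then obtain $w_\psi$ by prolongation from coarse to fine spatial levels, at cost $O(2^{dj(l)})$.

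The $L^2$ norm of $w_\psi$ and its products with the hats of level $j(l)$ are computed by local exact quadrature. The products on coarser levels follow from the refinement relation. This again costs $O(2^{dj(l)})$, so the total is $O(\sum_\Lambda2^{dj+l})=O(M)$.

The boundary term is treated in the same way. Each minimum equals $\int_\Gamma\phi^2-|\Gamma|^{-1}(\int_\Gamma\phi)^2$, and these integrals are accumulated from fine to coarse cells. The initial term requires one local quadrature per cell.

(iii) Take $v=0$ and the solution with zero samples from the proof of Theorem 4.4. ∎

### 5.4. Minimization over neural networks

An estimate with remainder $(1+\|v\|_{\mathcal U})\rho_m^+$ does not by itself give the rate $\rho_m^+$. To see this, take $f=0$, $u_0=0$, and a small nonzero constant $g$. Suppose that $v_i\in C(\overline{\Omega_T})$ converge to $u$ in $V$ with $\|v_i\|_{\mathcal U}$ bounded. By compact embedding, their boundary and initial values converge uniformly to $g$ and $0$. This is impossible on $\partial\Omega\times\{0\}$. We avoid the difficulty by taking $M>m$, which needs more evaluations of the network but no more data.

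Fix an integer $k\ge2r+3$. Let $\mathcal N(L,N,B)$ be the class of feedforward networks with activation $y\mapsto y_+^k$, at most $L$ layers, at most $N$ neurons, and at most $N$ nonzero parameters, each bounded by $B$ in absolute value.

**Theorem 5.4.** For every $\eta>0$ there are $L,K,K'$, independent of $m$ and of the data, with the following property. Let $\mathcal N_m=\mathcal N(L,Km^{1+\eta},m^K)$ and $M\ge m^{K'}$. If $u\in\mathcal U$ and $\hat u\in\mathcal N_m$ satisfies
$$\mathcal L_{m,M}(\hat u)\le\inf_{v\in\mathcal N_m}\mathcal L_{m,M}(v)+\tau,$$
then
$$\|u-\hat u\|_V\lesssim\rho_m^++\tau.$$
The implied constant may also depend on $\eta$ and $k$. In particular, unless $a=b=\mu$, every minimizer has error $O(R_m^*(\mathcal U)_V)$.

*Proof.* Proposition A.1 provides $L$, $K$ and $v^*\in\mathcal N_m$ with $\|u-v^*\|_V\lesssim\rho_m^+$. The depth is fixed, and the size and parameters are polynomial in $m$. So the chain rule gives a constant $K_1>0$ with
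$$\|v\|_{\mathcal U}\lesssim\|v\|_{C^{2r+2}(\overline{\Omega_T})}\le m^{K_1}\qquad\text{for all }v\in\mathcal N_m.$$
Take $K'=2+2K_1/\mu$. Since $\rho_M^+\lesssim M^{-\mu/2}$, we have $\mathcal E\lesssim\rho_m^+$ throughout $\mathcal N_m$. The two inequalities of Theorem 5.3(i) now give
$$\|u-\hat u\|_V\lesssim\mathcal L_{m,M}(v^*)+\tau+\rho_m^+\lesssim\|u-v^*\|_V+\tau+\rho_m^+.\qquad∎$$

## 6. Conclusion

For the model classes of [17], the optimal exponent for recovering the solution of (1.1) is the minimum of the five exponents in (2.3). Sparse space-time grids attain it, and so do minimizers of a consistent least-squares loss.

The power of the logarithm for $a=b=\mu$ remains open. For $p\ge\delta$, $p'\ge2$ and $(d,p)\neq(2,1)$, our bounds there differ by a factor $(\log m)^\mu$. Theorem 5.4 concerns near-minimizers of the loss and uses polynomially many network evaluations. We have not analysed a training algorithm or run numerical experiments.

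## Appendix A. Approximation of solutions by networks

**Proposition A.1.** For every $\eta>0$ there are $L,K$ such that each $u\in\mathcal U$ is within $O(\rho_m^+)$, in $V$, of $\mathcal N(L,Km^{1+\eta},m^K)$.

We use two known devices: emulation of graded meshes by networks, as in [16], and exact representation of polynomials by rectified power units [14]. For the properties of B-splines we refer to [2].

*Proof.* By (4.3), it suffices to approximate $u_m$ to accuracy $O(m^{-\mu})$. Let $\epsilon=m^{-P}$, with $P\ge1$ to be fixed. Constants $C$ in exponents depend only on $d$ and $r$.

**Step 1: reduction to elementary solutions.** Expand each detail of the data of $u_m$, and the initial interpolant, in its nodal basis. This gives at most $m$ terms with bounded coefficients. A nodal function has the form $\Phi=\phi(x)\psi(t)$ with $\phi=\phi_1\otimes\dots\otimes\phi_d$. Each univariate factor is a continuous piecewise polynomial of degree less than $r$. It has at most three breakpoints, and its piecewise derivatives are $O(m^C)$.

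Let $\mathcal S(F,w)$ denote the solution with force $F$, zero boundary values and initial value $w$. The solution with data $(0,\Phi|_\Sigma,0)$ is
$$\Phi-\mathcal S\big(\phi\psi'-\psi\Delta\phi,\ \psi(0)\phi\big).$$
Hence $u_m$ is a combination, with bounded coefficients, of $O(m)$ functions of the forms
$$
\Phi,\qquad\mathcal S(\zeta\chi,0),\qquad\mathcal S(0,\phi). \tag{A.1}
$$
Here $\chi\in\{\psi,\psi'\}$. The product $\zeta=\zeta_1\otimes\dots\otimes\zeta_d$ is either $\phi$, or $\phi$ with one factor replaced by its distributional second derivative on $(0,1)$. That derivative is a piecewise polynomial plus point masses.

**Step 2: smoothing.** Use a smooth mollifier rescaled to have support in $[0,\epsilon]$. Define $\Phi_\epsilon$ by extending each factor of $\Phi$ by its endpoint values and mollifying. Define $\chi_\epsilon$ by extending $\chi$ by zero and mollifying, so that $\chi_\epsilon(t)=0$ for $t\le0$. Then
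$$\|\Phi-\Phi_\epsilon\|_{H^1(\Omega_T)}+\|\chi-\chi_\epsilon\|_{L^2(J)}\lesssim m^C\epsilon^{1/2}.$$

Let $Z(\tau)=e^{\tau\Delta}\zeta$, where $e^{\tau\Delta}$ is the Dirichlet heat semigroup. The $n$-th sine coefficient of $\phi_\nu$ is $O(m^C/n)$, and that of $\phi_\nu''$ is $O(m^C)$. Since $(1-e^{-y})^2\le y^{1/4}$ for $y\ge0$,
$$\|\zeta-Z(\epsilon)\|^2_{H^{-1}}\lesssim\epsilon^{1/4}\sum_{\mathbf n\in\mathbb N^d}|\mathbf n|^{-3/2}|\hat\zeta(\mathbf n)|^2\lesssim m^C\epsilon^{1/4}.$$
Also $\|\zeta\|_{H^{-1}}\lesssim m^C$. For $\zeta=\phi$, the same computation with weight $|\mathbf n|^{1/2}$ gives $\|\phi-Z(\epsilon)\|_{L^2}^2\lesssim m^C\epsilon^{1/4}$.

By (2.1), the three functions in (A.1) are within $O(m^C\epsilon^{1/8})$, in $V$, of
$$
\Phi_\epsilon,\qquad U(t)=\int_0^\infty\chi_\epsilon(t-\tau)Z(\tau+\epsilon)\,d\tau,\qquad Z(t+\epsilon), \tag{A.2}
$$
respectively, with $\zeta=\phi$ in the last one. Fix $P$ so that the sum of these errors over all $O(m)$ terms is $O(m^{-\mu})$.

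**Step 3: derivative bounds.** Write $y=(y_0,\dots,y_d)=(t,x)$. Let $\Xi_\nu$ consist of $0$, $1$ and the breakpoints in the variable $y_\nu$, and put $\omega_\nu=\epsilon+\operatorname{dist}(\cdot,\Xi_\nu)$. We claim that each function $F$ in (A.2) satisfies
$$
|\partial^\gamma F(y)|\le C_\gamma\,\epsilon^{-C}\prod_{\nu=0}^d\omega_\nu(y_\nu)^{-\gamma_\nu}\qquad\text{for every multi-index }\gamma, \tag{A.3}
$$
with the exponent $C$ independent of $\gamma$.

Each factor of $\Phi_\epsilon$ is a polynomial, with derivatives $O(m^C)$, at distance more than $2\epsilon$ from $\Xi_\nu$. Elsewhere its $i$-th derivative is $O(\epsilon^{-i})$. This proves (A.3) for $\Phi_\epsilon$.

Next, $Z=\prod_\nu Z_\nu$, where $Z_\nu$ is the convolution of the heat kernel $G_\tau$ on $\mathbb R$ with the odd $2$-periodic extension of $\zeta_\nu$. For $i\ge r$, the $i$-th derivative of this extension is a sum of derivatives of point masses, of order at most $i$. They lie in $\pm\Xi_\nu+2\mathbb Z$ and have coefficients $O(m^C)$. The Gaussian estimate
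$$|G_\tau^{(i)}(z)|\le C_i(|z|+\sqrt\tau)^{-i-1}e^{-z^2/(8\tau)}$$
therefore gives, for $\epsilon\le\tau\le2$,
$$|\partial_{x_\nu}^iZ_\nu|\le C_i\,\epsilon^{-C}\big(\operatorname{dist}(x_\nu,\Xi_\nu)+\sqrt\tau\big)^{-i}.$$
For $i<r$, the same inequality follows from the direct bound $O(m^C\tau^{-(i+1)/2})$. Using $\partial_\tau Z_\nu=\partial^2_{x_\nu}Z_\nu$ and Leibniz's rule, we obtain
$$
|\partial_\tau^i\partial_x^\gamma Z|\le C_{i,\gamma}\,\epsilon^{-C}\tau^{-i}\prod_{\nu=1}^d\omega_\nu^{-\gamma_\nu}. \tag{A.4}
$$
Since $t+\epsilon\ge\omega_0(t)$, this proves (A.3) for $Z(t+\epsilon)$.

Finally, consider a derivative of $U$ of order $i$ in time. If $i\le r$ or $\operatorname{dist}(t,\Xi_0)\le2\epsilon$, put all time derivatives on $\chi_\epsilon$ and use (A.4) for the spatial ones. Otherwise, start from
$$\partial_t^rU(t)=\int_0^t\chi_\epsilon^{(r)}(t')Z(t-t'+\epsilon)\,dt'.$$
The function $\chi_\epsilon^{(r)}$ is supported within $\epsilon$ of $\Xi_0$, so it vanishes near $t$. The remaining derivatives fall on $Z$, whose argument is at least $\omega_0(t)/2$ on that support. Now (A.4) proves (A.3) for $U$.

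**Step 4: graded splines.** Put $h=\frac12m^{-\eta/(2d+2)}$. In each variable choose knots by $\xi_{i+1}=\xi_i+h\,\omega_\nu(\xi_i)$, starting from $0$ and continuing until they cover $[0,1]$. Add $k$ knots of comparable spacing at each end. Since $\omega_\nu$ is $1$-Lipschitz, neighbouring steps are comparable. The number of knots is
$$O\Big(h^{-1}\int_0^1\omega_\nu^{-1}\Big)=O(h^{-1}\log m).$$

The tensor B-splines $B_\iota$ of degree $k$ form a partition of unity on $\overline{\Omega_T}$. They have bounded overlap and satisfy $|\nabla B_\iota|\lesssim(h\epsilon)^{-1}$. On each support, every $\omega_\nu$ varies by a bounded factor, and the side lengths are $O(h\omega_\nu)$.

Let $P_\iota$ be the Taylor polynomial of $F$ of degree less than $R$, at a point of $\operatorname{supp}B_\iota\cap\overline{\Omega_T}$. On that set, (A.3) gives
$$|F-P_\iota|\le C_R\epsilon^{-C}h^R,\qquad|\nabla(F-P_\iota)|\le C_R\epsilon^{-C}h^{R-1}.$$
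Consequently,
$$\Big\|F-\sum_\iota B_\iota P_\iota\Big\|_V\lesssim\Big\|\sum_\iota B_\iota(F-P_\iota)\Big\|_{W^{1,\infty}(\Omega_T)}\le C_R\,\epsilon^{-C}h^{R-1}.$$
For a sufficiently large fixed $R$, this is $O(m^{-\mu-1})$. Summing over the elementary solutions, we approximate $u_m$ to accuracy $O(m^{-\mu})$ with
$$O\big(m(h^{-1}\log m)^{d+1}\big)=O(m^{1+\eta})$$
terms of the form $B_\iota P_\iota$.

**Step 5: realization by a network.** Each univariate B-spline is a combination of $k+2$ functions $(y-\xi_i)_+^k$, with coefficients bounded polynomially in $m$. Moreover, $y^k=y_+^k+(-1)^k(-y)_+^k$, and the shifts $(y+i)^k$, $0\le i\le k$, span all polynomials of degree at most $k$. So one layer of fixed size computes the identity or the square exactly, and hence also the product of two numbers.

Each $B_\iota P_\iota$ is therefore a network of fixed size and depth. By (A.3), its parameters are bounded polynomially in $m$. Placing these networks in parallel and summing their outputs proves the proposition. ∎
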